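\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{A Square-Root Law for Device Selection in UAV-Enabled Asynchronous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In unmanned aerial vehicle (UAV)-enabled asynchronous federated learning, a server selects some devices, receives the average of their stale gradients over the air, takes a step with a constant learning rate, and returns the new model to those devices. The existing analysis counts partial selection and staleness as errors relative to synchronous training. In this paper, we ask how fast this update can be under the best device selection, and show that it can be much faster than synchronous training. Suppose that $M$ devices share a smooth, strongly convex loss with condition number $\kappa$, and that the staleness bound is $S$. We prove that the optimal speed-up is $\min\{\sqrt\kappa,S,\sqrt M\}$, up to constants and a factor $\ln^{3/2}M$ in the last term. The speed-up is attained by a periodic schedule that uses neither momentum nor weights, and it persists under heterogeneous data and channel errors down to an explicit error floor. The converse holds for every constant learning rate and every schedule, including random and adaptive ones. It also bounds the speed-up by a constant times the largest number of devices aggregated in one round, so the gain cannot be obtained by serving one device at a time.
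\end{abstract}

\section{Introduction}
Federated learning (FL) trains a common model from gradients computed on edge devices. Over-the-air computation delivers the average of many such gradients in a single transmission \cite{zhu}, which makes the number of aggregation rounds a natural measure of communication cost. Zhai \emph{et al.} \cite{zhai} combined this technique with an unmanned aerial vehicle acting as parameter server (UAV-PS). In their asynchronous FL scheme (UAV-AFL), each selected device uploads a gradient computed at the model it received when it was last selected. The UAV-PS applies the average at once and sends the updated model to the selected devices only.

An unusual feature of this scheme is that the delays are chosen by the designer. The selection schedule decides which model versions are mixed in each round, subject to a staleness bound $S$. In \cite{zhai}, the schedule minimizes a convergence bound that measures the deviation from synchronous gradient descent. That bound deteriorates with $S^2$ and never improves on the synchronous rate. Other analyses of asynchronous methods also treat delay as a cost in the number of updates \cite{arjevani,mishchenko,koloskova,nguyen}, and acceleration under delay has been obtained by adding explicit momentum \cite{dream}. This leaves a basic question. \emph{If the update rule is kept as it is, how fast can the best device selection make it?}

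There is reason to expect a gain. In the closest earlier work, Mitliagkas \emph{et al.} \cite{mitliagkas} showed that independent geometric delays give the \emph{expected} update the form of a momentum step. They did not show that the iterates themselves are accelerated. In control theory, averaging delayed states with suitable real weights is known to enlarge stability regions \cite{dmitrishin}. In UAV-AFL, however, the weight of a past gradient is a number of devices. It is an integer, and receiving in every round one gradient that is $j$ rounds old occupies $j+1$ devices. The problem is therefore to find how much acceleration $M$ devices can buy. We are not aware of an earlier answer. The analogous problem for learning rates was settled recently: for condition number $\kappa$, the best deterministic predetermined learning-rate schedule reduces the iteration count from order $\kappa$ to order $\kappa^{0.786\ldots}$ \cite{silver,liuye,jeong}, short of Nesterov's $\sqrt\kappa$ \cite{nesterov}.

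In this paper, we answer the question up to a logarithmic factor. The contributions are the following.
\begin{itemize}
\item We construct a periodic selection schedule that accelerates UAV-AFL by a factor of order $\min\{\sqrt\kappa,S,\sqrt{M/\ln^3(2M)}\}$ on every smooth, strongly convex loss. Heterogeneous data and channel errors add a floor that is at most linear in $S$.
\item We prove that no schedule aggregating at most $B$ devices per round gains more than $O(\min\{\sqrt\kappa,S,\sqrt M,B\})$. The schedule need not be periodic and may depend on the loss. The proof identifies the error polynomial of a schedule with the independence polynomial of an interval graph.
\item We thereby determine the resources needed to reach Nesterov's rate by selection alone. A staleness bound of order $\sqrt\kappa$ is necessary and sufficient, and the required number of devices lies between order $\kappa$ and order $\kappa\ln^3\kappa$.
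\end{itemize}

\textit{Notations:} We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, $\E$ for expectation, and $\mathbf 1[\cdot]$ for an indicator. The symbols $c,C,C_0,C_1$ denote positive absolute constants, of which $c$ and $C$ may change between occurrences.

\section{System Model}
\subsection{Federated Learning System}
There are $M$ devices, and device $m$ has a differentiable loss $f_m$ on a Euclidean space of arbitrary dimension. The goal is to minimize
\begin{align}
F(\bx)=\frac1M\sum_{m=1}^M f_m(\bx).
\end{align}
The function $F$ is $L$-smooth and $\mu$-strongly convex (see Section~\ref{sec:ass}), with $\kappa=L/\mu\ge2$. Its minimizer is $\bx^\star$, and $F^\star=F(\bx^\star)$.

\subsection{UAV-Enabled AFL Protocol}
Initially every device holds $\bx(0)$. In round $k=0,1,\ldots$, the UAV-PS selects a nonempty set $\cM_k$, aggregates its gradients, computes $\bx(k+1)$, and broadcasts it to $\cM_k$. The staleness of device $m$ is
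\begin{align}
\tau_{m,k}=k-\max\{k'<k: m\in\cM_{k'}\},
\end{align}
where the maximum of the empty set is $-1$. At the start of round $k$, device $m$ thus holds $\bx(k+1-\tau_{m,k})$.\footnote{The gradient formula displayed in \cite{zhai} has the index $k-\tau_{m,k}$. We follow the protocol described there, which broadcasts the updated model.} With a constant learning rate $\lambda>0$, the update is
\begin{align}\label{update}
\bx(k+1)=\bx(k)-\lambda\bigg(\frac1{|\cM_k|}\sum_{m\in\cM_k}\nabla F\big(\bx(k+1-\tau_{m,k})\big)+\be(k)\bigg).
\end{align}
Here $\be(k)$ is the channel error plus the average over $\cM_k$ of $\nabla f_m-\nabla F$, each term evaluated at the model that device $m$ holds. Staleness is not counted as an error. We call the system \emph{ideal} if all $f_m=F$ and the channel is error-free, so that $\be(k)=\mathbf 0$.

Time and staleness are measured in rounds. Idle slots may be inserted between rounds to allow for computation. Flight and coverage constraints only restrict the choice of $\cM_k$, so our converse holds for every trajectory. Our construction requires the scheduled devices to be reachable, as when the UAV-PS hovers over a cluster.

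\section{Window-Based Device Selection Framework}
\subsection{Motivation}
Consider an ideal system with five devices and $F(x)=hx^2/2$. Synchronous training converges exactly when $0<\lambda h<2$. Now select three devices in every round and the other two alternately. With $y=\lambda h/4$, the update for $k\ge1$ is
\begin{align}
x(k+1)=(1-3y)x(k)-y\,x(k-1).
\end{align}
Both roots of $\rho^2-(1-3y)\rho+y$ lie in the open unit disc exactly when $0<y<1$. One stale gradient per round has therefore doubled the range of stable learning rates. For large $\kappa$, it also doubles the speed in the flattest direction. To obtain an unbounded gain for general losses, we mix gradients of many different ages.

\subsection{Proposed Selection Scheme}
A \emph{ring of period $P$} is a group of $P$ devices selected in rotation, one per round. After its first rotation, it supplies in round $k$ a gradient at $\bx(k+1-P)$. A \emph{window of length $t$} consists of one ring of each period $1,\ldots,t$. It occupies $t(t+1)/2$ devices and supplies one gradient at each of the last $t$ models. A window of length zero is empty.

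We use $d$ windows, of lengths $t_1,\ldots,t_d$, and $6d$ further devices that are selected in every round. The effect of a window on an oscillation of frequency $\omega\in[0,\pi]$ is governed by the Dirichlet kernel
\begin{align}
D_t(\omega)=1+2\sum_{j=1}^t\cos j\omega=\frac{\sin((t+\frac12)\omega)}{\sin(\omega/2)}.
\end{align}
A single kernel takes large negative values, at which the window amplifies the oscillation. The following lemma chooses the lengths so that these values are offset at all frequencies at once.

\begin{lemma}\label{lem}
Let $T=2^J$ with an integer $J\ge3$, let $1\le r\le2^{1/T}$, and let $M\ge C_0T^2J^3$. Put $\Omega(\omega)=\min\{T,1/\sin(\omega/2)\}$. There exist $d\ge1$ and $t_1,\ldots,t_d\in\{0,\ldots,T-1\}$ such that
\begin{align}
&6d+\sum_{i=1}^d\frac{t_i(t_i+1)}2=M,\qquad \sum_{i=1}^d t_i\ge\frac{dT}{20},\label{count}\\
&\frac1d\sum_{i=1}^d r^{t_i}D_{t_i}(\omega)\ge\frac{\Omega(\omega)^2}{8T}-2,\qquad 0\le\omega\le\pi.\label{positive}
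\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{remark}
Lemma~\ref{lem} is related to a theorem of Belov and Konyagin \cite{belov}, who found nonnegative cosine polynomials of degree $n$ with nonincreasing positive integer coefficients and constant term $O(\ln^3n)$. We need the additional margin $\Omega^2/(8T)$, the weights $r^{t_i}$ and an exact device count, so we give a separate proof.
\end{remark}

\subsection{Overall Framework}
The scheme is given in Algorithm~\ref{alg}. It depends only on $L$, $\mu$, $M$ and $S$. We call $T=2^J$ \emph{admissible} if $J\ge3$, $T\le\min\{\sqrt\kappa,S\}$ and $C_0T^2J^3\le M$. For such $T$, set
\begin{align}\label{par}
\alpha=\frac{T}{120\kappa},\qquad r=(1-\alpha/4)^{-1/2}.
\end{align}
Then $\alpha T\le1/120$ and $1\le r\le1+\alpha/4$. Hence $r^T\le e^{1/480}<2$, and Lemma~\ref{lem} applies.

\begin{algorithm}[h]
\caption{UAV-AFL With Window-Based Selection}\label{alg}
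\begin{algorithmic}[1]
\STATE Choose an admissible $T$, and take $t_1,\ldots,t_d$ from Lemma~\ref{lem} with $r$ as in \eqref{par}.
\STATE Split the $M$ devices into windows of these lengths and $6d$ permanently selected devices.
\STATE Set $b=6d+\sum_it_i$ and $\lambda=b/(6dL)$.
\FOR{$k=0,1,\ldots$}
\STATE Let $\cM_k$ consist of the permanently selected devices and the next device of each ring, so that $|\cM_k|=b$.
\STATE Perform the update \eqref{update} and broadcast $\bx(k+1)$ to $\cM_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:load}
By \eqref{count} and the Cauchy--Schwarz inequality, $dT^2/800\le M\le bT/2$. Since $b\le2dT$, it follows that $b=\Theta(M/T)$. Thus only a fraction $\Theta(1/T)$ of the devices transmits in each round. Moreover, at most $7dP^2=O(MP^2/T^2)$ devices have period at most $P$. Most devices therefore have on the order of $T$ rounds to compute each gradient.
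\end{remark}

\section{Convergence Analysis}
\subsection{Assumptions}\label{sec:ass}
\begin{assumption}\label{as1}
{\rm(Smoothness).} For all $\bx,\by$, $\norm{\nabla F(\bx)-\nabla F(\by)}\le L\norm{\bx-\by}$.
\end{assumption}
\begin{assumption}\label{as2}
{\rm(Strong convexity).} The function $F(\bx)-\frac\mu2\norm{\bx}^2$ is convex.
\end{assumption}
\begin{assumption}\label{as3}
{\rm(Aggregation error).} For all $k$, $\E\norm{\be(k)}^2\le\nu^2$.
\end{assumption}
The errors may be biased and may depend on the iterates. If $\norm{\nabla f_m-\nabla F}\le\delta$ everywhere, as in \cite{zhai}, and the channel error has mean square at most $\sigma^2$, then Assumption~\ref{as3} holds with $\nu=\delta+\sigma$. We do not need the assumption of \cite{zhai} that bounds old gradients by the current one.

\subsection{Convergence Bound}
\begin{proposition}\label{prop1}
Under Assumptions~\ref{as1}--\ref{as3}, Algorithm~\ref{alg} satisfies $\tau_{m,k}\le S$ for all $m,k$. For every $K\ge0$,
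\begin{align}\label{main}
\E F(\bx(K))-F^\star\le6T^3\exp\Big(-\frac{TK}{480\kappa}\Big)\big(F(\bx(0))-F^\star\big)+\frac{1200\,T\nu^2}{\mu}.
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

The first term falls to a fraction $\epsilon$ of the initial gap within $O((\kappa/T)\ln(T/\epsilon))$ rounds. The learning rate is of order $T/L$. For large $T$, synchronous training can diverge at this rate, so the stale gradients are what keeps the iteration stable.

\begin{remark}
Averaging can lower the floor. Suppose that the channel is error-free and that each $\nabla f_m-\nabla F$ is a constant vector of norm at most $\delta$. If the devices are assigned to their places uniformly at random, every $\cM_k$ is a uniform sample of size $b$. One may then take $\nu^2=\delta^2/b$, and by Remark~\ref{rem:load} the floor is $O(T^2\delta^2/(M\mu))=O(\delta^2/\mu)$.
\end{remark}

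\section{System Optimization}
\subsection{Problem Formulation}
We now optimize over all schedules and learning rates. The best convergence exponent is
\begin{align}\label{problem}
\gamma^\star(\kappa,M,S)=\sup_{\lambda,\{\cM_k\}}\ \liminf_{K\to\infty}\ -\frac1K\ln\ \sup_{F,\ \bx(0)\ne\bx^\star}\frac{\norm{\bx(K)-\bx^\star}}{\norm{\bx(0)-\bx^\star}}.
\end{align}
The outer supremum is subject to $\tau_{m,k}\le S$. The inner one is over ideal systems satisfying Assumptions~\ref{as1} and~\ref{as2}. In an ideal system an extra device brings no new information about $F$, so any gain is due to timing. Synchronous training has exponent $\Theta(1/\kappa)$, and we call $\kappa\gamma^\star$ the \emph{optimal speed-up}.

\subsection{A Converse for Arbitrary Schedules}
\begin{proposition}\label{prop2}
For every $K\ge1$, there are a quadratic $F$ on $\mathbb R^{K+1}$ satisfying Assumptions~\ref{as1} and~\ref{as2} and a point $\bx(0)\ne\bx^\star$ with the following property. In the ideal system, every $\lambda>0$ and every schedule with $\tau_{m,k}\le S$ and $|\cM_k|\le B$ give
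\begin{align}\label{converse}
\frac{\norm{\bx(K)-\bx^\star}}{\norm{\bx(0)-\bx^\star}}\ge\frac1{\sqrt{2K+1}}\exp\Big(-\frac{CK}{\kappa}\min\{\sqrt\kappa,S,\sqrt M,B\}\Big).
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

The same $F$ works for all schedules, so \eqref{converse} holds for every realization of a random or adaptive selection rule. The proof also explains the square root. A speed-up $a$ requires $\lambda L$ to be at least of order $a$. Stability then forces a typical round on the longest chain of dependent updates to average at least order $a$ gradients, whose mean age is also at least of order $a$. This occupies order $a^2$ devices.

\subsection{The Square-Root Law}
\begin{corollary}\label{cor}
For all $\kappa\ge2$ and all integers $M,S\ge1$,
\begin{align}\label{law}
c\min\bigg\{\sqrt\kappa,\ S,\ \sqrt{\frac{M}{\ln^3(2M)}}\bigg\}\le\kappa\,\gamma^\star(\kappa,M,S)\le C\min\big\{\sqrt\kappa,\ S,\ \sqrt M\big\}.
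\end{align}
\end{corollary}
\begin{proof}
The upper bound follows from Proposition~\ref{prop2} with $B=M$. For the lower bound, let $H$ be the minimum on the left. For a sufficiently small absolute $c'>0$, every power of two in $[8,c'H]$ is admissible. If there is one, take the largest. Proposition~\ref{prop1} with $\nu=0$ and the inequalities $\frac\mu2\norm{\bx-\bx^\star}^2\le F(\bx)-F^\star\le\frac L2\norm{\bx-\bx^\star}^2$ then give $\kappa\gamma^\star\ge T/960\ge c'H/1920$. Otherwise $H<8/c'$, and synchronous training with $\lambda=1/L$ gives $\kappa\gamma^\star\ge1$.
\end{proof}

In particular, $\gamma^\star=\Theta(1/\sqrt\kappa)$ when $S\ge\sqrt\kappa$ and $M\ge\kappa\ln^3(2\kappa)$. This is the optimal order for first-order methods \cite{nesterov}, with no logarithmic loss in the exponent.

\begin{remark}
The dependence on $B$ in Proposition~\ref{prop2} is also nearly tight. With $M=\lceil C_0T^2J^3\rceil$, Remark~\ref{rem:load} shows that Algorithm~\ref{alg} obtains a speed-up of order $T$ from $O(T\ln^3T)$ devices per round.
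\end{remark}

\section{Performance Comparison With Benchmarks}
The following comparisons are analytical and concern orders of magnitude. Our constants are large and have not been optimized, and we report no simulations.
\begin{itemize}
\item \textbf{The UAV-AFL bound \cite[Proposition 2]{zhai}.} For every schedule, its contraction factor is at least $1-1/\kappa$ and its limiting value is at least $9S^2\delta^2/\mu$. For an error-free channel, $S\le\sqrt\kappa$ and sufficiently many devices, Proposition~\ref{prop1} gives an exponent of order $S/\kappa$ and a floor of order $S\delta^2/\mu$. Both improve by a factor of order $S$.
\item \textbf{One device per round.} The update \eqref{update} with $B=1$ has speed-up $O(1)$ for every visiting order. This covers the memoryless workers of \cite{mitliagkas} when no explicit momentum is added. Their expected update has momentum $1-1/M$, yet no realization is accelerated by more than a constant factor.
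\item \textbf{Learning-rate schedules.} The best deterministic predetermined schedule for synchronous gradient descent has speed-up $\kappa^{0.213\ldots}$ \cite{silver,liuye,jeong}. For large $\kappa$, device selection with a constant learning rate exceeds this as soon as $M\ge\kappa^{0.43}$ and $S\ge\kappa^{0.22}$.
\end{itemize}

\section{Conclusions}
We determined, up to a logarithmic factor, how much device selection can accelerate the UAV-AFL update. The optimal speed-up grows linearly with the staleness bound and as the square root of the number of devices, until it reaches Nesterov's limit. It requires averaging many gradients in one round, which is the operation that over-the-air computation provides. Whether the factor $\ln^{3/2}(2M)$ in \eqref{law} is necessary remains open, as does the optimal error floor for heterogeneous data.

\appendices
\section{Proof of Lemma~\ref{lem}}\label{appA}
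Write $s=\sin(\omega/2)$ and suppress the argument $\omega$. Values at $\omega=0$ are taken by continuity. Note that $1\le\Omega\le T$. For $0\le t<T$ and $0\le u\le T$,
\begin{align}\label{kernels}
|D_t|\le2\Omega,\qquad G_u:=\sum_{t=0}^{u-1}D_t=\frac{\sin^2(u\omega/2)}{s^2}\in[0,\Omega^2].
\end{align}

\emph{1) A distribution of window lengths.} For $1\le N\le T$, let $q_N(t)=2(N-t)/(N(N+1))$ on $\{0,\ldots,N-1\}$. This distribution has mean $(N-1)/3$. We claim that
\begin{align}\label{triangle}
\sum_tq_N(t)D_t=\frac{2}{N(N+1)}\sum_{u=1}^NG_u\ge\frac{\min\{N,1/s\}^2}{4N}.
\end{align}
If $Ns\le1$, then $u\omega/2\le\pi us/2\le\pi/2$ for $u\le N$. Hence $G_u\ge4u^2/\pi^2$, and the middle expression is at least $4(2N+1)/(3\pi^2)\ge N/4$. If $Ns>1$, then $D_N\le1/s<N$, so
\[
\sum_{u=1}^N\sin^2(u\omega/2)=\frac{2N+1-D_N}4\ge\frac{N+1}4.
\]
The middle expression is then at least $1/(2Ns^2)$. This proves \eqref{triangle}.

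Let $q=\frac12q_T+\frac1{2J}\sum_{j=0}^{J-1}q_{2^j}$, and draw $t_1,t_2,\ldots$ independently with probabilities proportional to $r^{-t}q(t)$. The normalizing sum is at most $1$, and $r^{-t}\ge1/2$. Some $j\in\{0,\ldots,J-1\}$ satisfies $\Omega/2\le2^j\le\Omega$. Applying \eqref{triangle} to $N=T$ and $N=2^j$, and dropping the other nonnegative terms, we obtain
\begin{align}
\E\big[r^{t_i}D_{t_i}\big]\ge\frac{\Omega^2}{8T}+\frac{\Omega}{16J}.
\end{align}
The component $q_T$ also gives $\E t_i\ge(T-1)/12\ge T/14$.

\emph{2) Concentration.} By Hoeffding's inequality, the average of $n$ independent variables with values in an interval of length $R$ falls more than $\epsilon$ below its mean with probability at most $e^{-2n\epsilon^2/R^2}$. We have $|r^{t_i}D_{t_i}|\le4\Omega$ and $0\le t_i<T$. For fixed $n$ and $\omega$, each of the inequalities
\begin{align}\label{sample}
\frac1n\sum_{i=1}^nr^{t_i}D_{t_i}\ge\frac{\Omega^2}{8T}+\frac{\Omega}{32J},\qquad\frac1n\sum_{i=1}^nt_i\ge\frac T{16}
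\end{align}
therefore fails with probability at most $\exp(-n/(2^{15}J^2))$. Sum over the grid $\omega=j\pi/(4T^2)$, $0\le j\le4T^2$, and over all integers $n\ge C_1J^3$. The total is at most $(4T^2+2)\,2^{16}J^2\exp(-C_1J/2^{15})$. For a sufficiently large absolute $C_1\ge416$, this is less than $1$ for all $J\ge3$. Fix a sequence for which \eqref{sample} holds at all these $n$ and $\omega$.

\emph{3) Using exactly $M$ devices.} Let $n$ be maximal subject to $\sum_{i\le n}(6+t_i(t_i+1)/2)\le M-18$. Each summand is at most $T^2$, so $n\ge C_1J^3$ if $C_0=C_1+1$. By maximality, the difference between the two sides is at most $5+T(T-1)/2<T(T+1)/2$. By Gauss's theorem, every nonnegative integer is a sum of three numbers of the form $t(t+1)/2$ with integers $t\ge0$. Redefine $t_{n+1},t_{n+2},t_{n+3}$ to represent the difference in this way. These three lengths are less than $T$.

With $d=n+3$, the equality in \eqref{count} holds, and $\sum_{i\le d}t_i\ge nT/16\ge dT/20$. At each grid point,
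\[
\sum_{i=1}^dr^{t_i}D_{t_i}\ge\frac{n\Omega^2}{8T}+\frac{n\Omega}{32J}-12\Omega\ge\frac{d\,\Omega^2}{8T},
\]
because $n\ge416J$ and $3\Omega^2/(8T)\le\Omega$. For general $\omega$, take the nearest grid point on its left. It is within $T^{-2}$ of $\omega$, and $\Omega$ is at least as large there. Since $|r^tD_t'|\le2t(t+1)\le2T^2$, inequality \eqref{positive} follows.

\section{Proof of Proposition~\ref{prop1}}\label{appB}
Every device has period less than $T\le S$, which gives the staleness bound. For \eqref{main}, we combine a virtual iterate, as in perturbed iterate analysis \cite{mania}, with an exponentially weighted quadratic inequality, in the spirit of \cite{lessard}.

\emph{1) The recursion.} Translate so that $\bx^\star=\mathbf 0$ and $F^\star=0$. Write $\bx_k=\bx(k)$, $F_k=F(\bx_k)$ and $\bg_k=\nabla F(\bx_k)$ for $k\ge0$, and put $\bg_k=\mathbf 0$ for $k<0$. Let $\eta=\lambda/b=1/(6dL)$ and $\bar\mu=\alpha/\lambda$. Since $\lambda L=1+\sum_it_i/(6d)$, \eqref{count} and \eqref{par} give
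\begin{align}\label{ranges}
\max\{1,T/120\}\le\lambda L\le T/2,\qquad\bar\mu\le\mu,\qquad\alpha\lambda\le\frac1{8L}.
\end{align}
Define
\begin{align}
\bv_k=\eta\sum_{i=1}^d\sum_{j=1}^{t_i}\bg_{k-j},\qquad\bu_k=\eta\sum_{i=1}^d\sum_{j=1}^{t_i}(t_i-j)\bg_{k-j},\qquad\bz_k=\bx_k-\bu_k.
\end{align}
Before its first selection, a device holds $\bx_0$. We move the resulting copies of $\bg_0$, which stand in for gradients of negative index, into the error. The update becomes
\begin{align}\label{rec}
\bx_{k+1}=\bx_k-\frac{\bg_k}L-\bv_{k+1}-\lambda\tilde\be_k,\qquad\norm{\tilde\be_k}\le\norm{\be(k)}+\norm{\bg_0}\mathbf 1[k<T].
\end{align}
Direct subtraction gives $\bu_{k+1}-\bu_k=\eta(\sum_it_i)\bg_k-\bv_{k+1}$. Hence $\bz_0=\bx_0$ and
\begin{align}\label{zrec}
\bz_{k+1}=\bz_k-\lambda(\bg_k+\tilde\be_k).
\end{align}

\emph{2) A one-round inequality.} For $k\ge1$,
\begin{align}
F_k-F_{k-1}&\overset{(a)}\le\ip{\bg_k}{\bx_k-\bx_{k-1}}-\frac{\norm{\bg_k-\bg_{k-1}}^2}{2L}\notag\\
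&\overset{(b)}=-\ip{\bg_k}{\bv_k}-\frac{\norm{\bg_k}^2+\norm{\bg_{k-1}}^2}{2L}-\lambda\ip{\bg_k}{\tilde\be_{k-1}}\notag\\
&\overset{(c)}\le-\ip{\bg_k}{\bv_k}-\frac{3\norm{\bg_k}^2}{8L}+2L\lambda^2\norm{\tilde\be_{k-1}}^2,\label{Fstep}
\end{align}
where $(a)$ holds for every convex $L$-smooth function \cite[Theorem 2.1.5]{nesterov}, $(b)$ uses \eqref{rec}, and $(c)$ is Young's inequality. Set $F_{-1}=2F_0$ and $\tilde\be_{-1}=\mathbf 0$. Since $\norm{\bg_0}^2\le2LF_0$, the resulting bound \eqref{Fstep} also holds for $k=0$.

Let $W_k=\frac{\bar\mu}2\norm{\bz_k}^2$. By \eqref{zrec},
\[
W_{k+1}\le W_k-\alpha\ip{\bg_k+\tilde\be_k}{\bz_k}+\alpha\lambda\big(\norm{\bg_k}^2+\norm{\tilde\be_k}^2\big).
\]
Strong convexity and $\norm{\bx_k}^2\ge\frac12\norm{\bz_k}^2-\norm{\bu_k}^2$ give
\[
\ip{\bg_k}{\bz_k}\ge F_k+\frac{W_k}2-\frac{\bar\mu}2\norm{\bu_k}^2-\ip{\bg_k}{\bu_k}.
\]
Also, $-\ip{\tilde\be_k}{\bz_k}\le W_k/4+2\norm{\tilde\be_k}^2/\bar\mu$. Substitute these two bounds, add \eqref{Fstep}, and use \eqref{ranges}. With $V_k=(1+\alpha)F_{k-1}+W_k$, and since $(1-\alpha/4)(1+\alpha)\ge1$, we obtain
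\begin{align}
V_{k+1}&\le r^{-2}V_k-Q_k+R_k,\label{Vstep}\\
Q_k&:=\ip{\bg_k}{\bv_k-\alpha\bu_k}+\frac{\norm{\bg_k}^2}{4L}-\frac{\alpha\bar\mu}2\norm{\bu_k}^2,\notag\\
R_k&:=2L\lambda^2\norm{\tilde\be_{k-1}}^2+3\lambda\norm{\tilde\be_k}^2.\notag
\end{align}

\emph{3) Positivity over time.} We claim that $\sum_{k=0}^Kr^{2k}Q_k\ge0$ for arbitrary vectors $\bg_0,\ldots,\bg_K$. Replace $\bg_k$ by zero for $k>K$. This leaves $Q_0,\ldots,Q_K$ unchanged and makes all later $Q_k$ nonpositive. By Parseval's identity,
\[
\sum_{k=0}^Kr^{2k}Q_k\ge\sum_{k=0}^\infty r^{2k}Q_k=\frac1\pi\int_0^\pi\Psi(\omega)\Big\|\sum_{k=0}^Kr^k\bg_ke^{\mathrm ik\omega}\Big\|^2\,\mathrm d\omega,
\]
where
\begin{align*}
\Psi&=\eta\sum_{i=1}^d\sum_{j=1}^{t_i}r^j\big(1-\alpha(t_i-j)\big)\cos j\omega+\frac1{4L}-\frac{\alpha\bar\mu\eta^2}2|U|^2,\\
U&=\sum_{i=1}^d\sum_{j=1}^{t_i}(t_i-j)r^je^{\mathrm ij\omega}.
\end{align*}
It suffices to prove $\Psi\ge0$.

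Fix $1\le t<T$, and put $\beta_j=r^j(1-\alpha(t-j))$ and $\Delta_j=\beta_{j+1}-\beta_j$. The increments $\Delta_j=r^j[(r-1)(1-\alpha t+\alpha j)+r\alpha]$ are positive and increasing, and $\Delta_{t-1}=r^{t-1}(r-1+\alpha)\le4\alpha$. Use $2\cos j\omega=D_j-D_{j-1}$ and sum by parts twice. By \eqref{kernels},
\begin{align}
2\sum_{j=1}^t\beta_j\cos j\omega&=r^tD_t-\beta_0-\Delta_{t-1}G_t+\sum_{j=1}^{t-1}(\Delta_j-\Delta_{j-1})G_j\notag\\
&\ge r^tD_t-1-4\alpha\Omega^2.\label{abel}
\end{align}
The final bound also holds for $t=0$.

Next, $(t-j)r^j$ is nonnegative and nonincreasing for $0\le j\le t$, because $(r-1)T\le1$. Moreover, $|\sum_{j=1}^ue^{\mathrm ij\omega}|=\sqrt{G_u}\le\Omega$. Summation by parts gives $|U|\le\Omega\sum_it_i$, and hence $|U|^2\le b\,dT\,\Omega^2$. Combine this with \eqref{abel}, \eqref{positive}, and the identities $1/(4L)=3\eta d/2$ and $\bar\mu\eta b=\alpha$. We obtain
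\[
\Psi\ge\frac{\eta d\,\Omega^2}{2T}\Big(\frac18-4\alpha T-\alpha^2T^2\Big)\ge0,
\]
since $\alpha T\le1/120$. This proves the claim.

\emph{4) Summation.} Multiply \eqref{Vstep} by $r^{2k}$ and sum over $0\le k\le K$. Since $V_0\le4F_0$,
\[
F_K\le V_{K+1}\le r^{-2K}\Big(4F_0+\sum_{k=0}^Kr^{2k}R_k\Big).
\]
By \eqref{ranges}, $\lambda\le L\lambda^2\le T^2/(4L)$. Thus \eqref{rec} gives
\[
\E R_k\le\frac{5T^2\nu^2}{2L}+5T^2F_0\mathbf 1[k\le T].
\]
The first term contributes at most $(4/\alpha)\cdot5T^2\nu^2/(2L)=1200\,T\nu^2/\mu$. The rest is at most $r^{-2K}\big(4+5T^2(T+1)e^{1/240}\big)F_0\le6T^3e^{-\alpha K/4}F_0$. This is \eqref{main}.

\section{Proof of Proposition~\ref{prop2}}\label{appC}
\emph{1) The error polynomial.} Call a pair $(m,k)$ with $m\in\cM_k$ and $k<K$ a \emph{job}. Assign to it the integer interval $[k+1-\tau_{m,k},k]$ and the weight $1/|\cM_k|$. Jobs are called disjoint if their intervals are disjoint. The jobs of one device are pairwise disjoint, and the jobs ending in one round have total weight $1$.

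For the scalar loss $hx^2/2$, we have $x(k)=p_k(\lambda h)x(0)$, where
\begin{align}\label{indep}
p_k(z)=\sum_{\mathcal I}(-z)^{|\mathcal I|}\prod_{I\in\mathcal I}\operatorname{weight}(I).
\end{align}
The sum is over all families of pairwise disjoint jobs ending before round $k$, including the empty family. Indeed, splitting the families counted by $p_{k+1}$ according to their job ending at $k$, if any, reproduces \eqref{update}. Put $p=p_K$. Its degree $n$ is the largest number of pairwise disjoint jobs, so $1\le n\le K$. Also, $p(0)=1$ and $|p(z)|\le(1+|z|)^K$ for complex $z$.

Let $A=\lambda L$, $a=\min\{A,\sqrt\kappa\}$ and $E=\max_{A/\kappa\le z\le A}|p(z)|$. We will prove
\begin{align}\label{goal}
E\ge\exp\Big(-\frac{CK}\kappa\min\{\sqrt\kappa,S,\sqrt M,B\}\Big).
\end{align}
We may assume that $E\le1$.

\emph{2) The speed-up is $O(a)$.} We use two extremal properties of Chebyshev polynomials \cite{rivlin}. Suppose that a real polynomial of degree $n$ is bounded in modulus by $E$ on an interval of length $\Lambda$. Then its leading coefficient has modulus at most $E(4/\Lambda)^n$. At a real point at distance $y\Lambda$ from the interval, its modulus is at most $E\cosh(n\operatorname{arcosh}(1+2y))\le Ee^{2n\sqrt y}$. Here $\Lambda\ge A/2$, so
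\begin{align}
|\text{leading coefficient of }p|&\le(8/A)^n,\label{lead}\\
\ln p(-u)&\le\ln E+3n\sqrt{u/A+1/\kappa},\qquad u\ge0.\label{cheb}
\end{align}
Taking $u=0$ gives $E\ge e^{-3K/\sqrt\kappa}$.

Now put $z_0=A/\kappa$, and consider the disc $|z|<3z_0$ with the slit $[z_0,2z_0]$ removed. The subharmonic function $\ln|p|$ is at most $\ln E$ on the slit and at most $3Kz_0$ on the circle. The two-constant theorem \cite{ransford} bounds its value at $0$ by the average of these bounds with respect to harmonic measure. Thus $0\le w\ln E+3Kz_0$, where $w>0$ is the harmonic measure of the slit at $0$. By scaling, $w$ is an absolute constant. Together, the two estimates give
\begin{align}\label{rate}
E\ge\exp(-CKa/\kappa).
\end{align}
It remains to show that $a\le C\min\{S,\sqrt M,B\}$.

\emph{3) Many gradients must be averaged.} Choose $n$ pairwise disjoint jobs, and \emph{mark} their final rounds $k_1<\cdots<k_n$. Let $b_i=|\cM_{k_i}|$. Define the \emph{span} of any job as the number of marked rounds in its interval. Let $\ell_i$ be the mean span of the $b_i$ jobs ending at $k_i$. Then $b_i\le B$ and $1\le\ell_i\le S$. Denote the geometric means of these two sequences by $\bar b$ and $\bar\ell$.

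The spans of the jobs of one device sum to at most $n$, so $\sum_ib_i\ell_i\le Mn$. The arithmetic--geometric mean inequality gives
\begin{align}\label{budget}
\bar b\,\bar\ell\le M.
\end{align}
All terms of degree $n$ in \eqref{indep} have the same sign, and the chosen family has weight $\prod_ib_i^{-1}$. By \eqref{lead},
\begin{align}\label{bbar}
\bar b\ge A/8\ge a/8.
\end{align}

\emph{4) The gradients must be old.} For real $\ell>0$, let $\theta(\ell)$ be the fraction of indices $i$ with $\ell_i\le\ell$. First let $\ell$ be a positive integer, and call these indices \emph{good}. Call a job \emph{short} if its span is at most $2\ell$. For good $i$, Markov's inequality shows that the short jobs ending at $k_i$ have total weight at least $1/2$.

Split $1,\ldots,n$ into consecutive blocks of $2\ell$ indices, the last possibly shorter. Keep either the odd or the even blocks, whichever contain at least half of the good indices. For $i>2\ell$, a short job ending at $k_i$ starts after $k_{i-2\ell}$. Hence short jobs ending at marked rounds in different kept blocks are disjoint.

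Let $N_j\le2\ell$ be the number of good indices in kept block $j$. At $z=-1/\ell$, all terms of \eqref{indep} are positive. Retaining only the families made of at most one such short job from each kept block gives
\[
\ln p(-1/\ell)\ge\sum_j\ln\Big(1+\frac{N_j}{2\ell}\Big)\ge\sum_j\frac{N_j}{4\ell}\ge\frac{n\,\theta(\ell)}{8\ell}.
\]
Comparison with \eqref{cheb} yields $\theta(\ell)\le24\sqrt{\ell/A+\ell^2/\kappa}$. For $\ell\le a$, this implies $\theta(\ell)\le24\sqrt{2\ell/a}$, and for $\ell>a$ the latter bound is trivial. Round a real $\ell\ge1$ up to an integer, and note that $\theta(\ell)=0$ for $\ell<1$. It follows that
\[
\theta(\ell)\le\sqrt{\ell/\ell_*}\quad\text{for all }\ell>0,\qquad\text{where }\ell_*=a/48^2.
\]
Consequently,
\[
\ln\frac{\ell_*}{\bar\ell}\le\frac1n\sum_{i=1}^n\max\Big\{\ln\frac{\ell_*}{\ell_i},0\Big\}\le\int_0^\infty\theta(\ell_*e^{-u})\,\mathrm du\le2,
\]
so $\bar\ell\ge a/(48^2e^2)\ge2^{-15}a$. With \eqref{budget} and \eqref{bbar}, this gives
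\[
a\le8B,\qquad a\le2^{15}S,\qquad a^2\le2^{18}M.
\]
Substitution into \eqref{rate} proves \eqref{goal}.

\emph{5) One loss for all schedules.} Let $h_0,\ldots,h_K$ be the zeros of the Chebyshev polynomial of degree $K+1$, mapped affinely from $[-1,1]$ to $[\mu,L]$. Take $F(\bx)=\frac12\sum_ih_ix_i^2$ and $\bx(0)=(1,\ldots,1)$. Let $\xi_0,\ldots,\xi_K$ be the coefficients of $h\mapsto p(\lambda h)$ in the Chebyshev basis of $[\mu,L]$. Discrete orthogonality and the Cauchy--Schwarz inequality give
\[
\frac{\norm{\bx(K)}^2}{\norm{\bx(0)}^2}=\frac1{K+1}\sum_{i=0}^Kp(\lambda h_i)^2=\xi_0^2+\frac12\sum_{j=1}^K\xi_j^2\ge\frac{(\sum_j|\xi_j|)^2}{2K+1}\ge\frac{E^2}{2K+1}.
\]
Together with \eqref{goal}, this proves \eqref{converse}.

\end{document}
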